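# Polynomial-Time Almost-Everywhere Byzantine Consensus on Arbitrary Synchronous Networks Under a Cut Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized learning in a sensor network should end with one model shared by the nodes. This paper shows that total variation dynamics can give exact consensus in polynomial time when an adversary controls $b$ links, and that the network need not be an expander. Consider a synchronous network of $L$ nodes, and let $m<L/3$ and $0<\delta\le1$. Suppose that every cut with more than $m$ nodes on each side has at least $\kappa\ge(3+\delta)b(L-m)/(L-2m)$ links. We give a deterministic algorithm after which all but $m$ nodes agree on one of their input bits. For fixed $\delta$, it uses $L^{O(1/\delta)}$ rounds and $O(\log L)$-bit messages. The nodes know $L,m,\kappa,\delta$, but have no identifiers and no map of the network. No deterministic algorithm succeeds if some cut with more than $2m$ nodes on each side has at most $2b$ links. As an application, if $\kappa\ge10b$, $m\le L/10$ and the predictors are bounded, all but $m$ nodes compute identical iterates for quantile regression with non-convex sparse penalties. These iterates approach stationarity on average, up to a bias proportional to $b/\kappa+m/L$.

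## I. Introduction

Networks of inexpensive sensors must often fit a model without a fusion center and from data that contain outliers. For this purpose, Mirzaeifard, Ghaderyan and Werner [1] combine quantile regression with the minimax concave penalty (MCP) [2] or the smoothly clipped absolute deviation (SCAD) [3]. They couple neighbors through a smoothed total variation norm, with the aim that all nodes hold the same coefficients and select the same predictors.

Messages can be corrupted as well as measurements. Total variation helps here too, because it bounds the force that one link can exert. This has been used against stubborn agents [4] and Byzantine agents [5]. Related clipping methods tolerate faults whose weight at each node is small relative to the spectral gap [6], [7]. Against Byzantine behavior, these methods guarantee approximate or asymptotic consensus. That does not settle a discrete decision, since two nearly equal estimates can lie on opposite sides of a selection threshold.

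Exact agreement among most nodes of a sparse network was introduced by Dwork, Peleg, Pippenger and Upfal [8], who asked whether the nodes must know the topology. Upfal [9] tolerates linearly many faults on known expanders, using exponential computation. Bafna and Minzer [10] do so efficiently on specially constructed networks. For unknown topology, the closest result is that of Augustine, Dufoulon and Pandurangan [11]. Their randomized protocol tolerates $o(L/\log L)$ faulty nodes on expanders. On general graphs of edge connectivity $2b+1$, the broadcast algorithm of Hitron and Parter [12] has a round bound exponential in $b$.

However, geometric networks such as those simulated in [1] have neither good expansion nor high connectivity. Techniques based on random walks then meet a basic obstacle. On a square grid, a walk needs about $L$ steps to mix, while $\sqrt L$ evenly spread faults intercept it after roughly $\sqrt L$ steps. We are not aware of any polynomial-time algorithm for unknown general networks whose tolerance has the order permitted by their cuts.

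We obtain one from a nonlinear diffusion in which each node passes a fixed fraction of its value to every neighbor with a smaller value. Total variation controls both a concave and a convex potential of this diffusion. The concave potential shows that faulty links cannot suppress a signal started by a single well-connected node. The convex potential shows that a quota limiting false signals disables only a set with small boundary.

The contributions are:

- A deterministic polynomial-time algorithm for exact almost-everywhere consensus on every synchronous network satisfying the cut condition (2), without identifiers or knowledge of the topology (Theorem 1).
- A comparison with every deterministic algorithm on the same graph. If one tolerates $b$ links with $m=o(L)$ exceptions, ours tolerates nearly $2b/3$ with $2m$ exceptions (Section IV).
- Identical, approximately stationary iterates for MCP- or SCAD-penalized quantile regression, for bounded predictors, $\kappa\ge10b$ and $m\le L/10$ (Theorem 2).

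Several ingredients have earlier sources. The diffusion is a graph analogue of the transparent-media equation [13]. Per-link quotas appear in [11], [14], pruning to a well-connected core in [9], [15], and cut conditions for total variation consensus in [4]. The phase structure adapts an idea of Dolev et al. [16]: late acceptance must be supported by fresh announcements. The main new step is the two-potential analysis of the diffusion under quotas.

***Mathematical Notations***: Bold letters denote vectors and $\mathbf 1$ is the all-ones vector. For a node set $\mathcal S$, $\partial\mathcal S$ is the set of links with exactly one endpoint in $\mathcal S$. For a function $F$, $\partial F$ is its subdifferential. We write $z_+=\max\{z,0\}$.

## II. Problem Formulation

The network is a simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $L\ge2$ nodes, and $\mathcal N_l$ is the set of neighbors of node $l$. In each synchronous round, a node may send one message on each of its links. It can tell its links apart, but it has no identifier.

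An unknown set of at most $b$ links, $b\ge1$, is *faulty*. This set is fixed throughout an execution. An adversary with full knowledge chooses what faulty links deliver, in both directions. The other links are *correct*. A Byzantine node is modeled by making all its links faulty.

Each node has an input bit. An algorithm solves *$(b,m)$-consensus* if, in every execution, some set of at least $L-m$ nodes outputs a common bit that is the input of a node in that set. The relevant graph parameter is

$$\kappa_m=\min\{|\partial\mathcal S| : m<|\mathcal S|<L-m\}. \tag{1}$$

We assume that the nodes know $L$, an integer $0\le m<L/3$, a number $\delta\in(0,1]$ and an integer $\kappa$ such that

$$\kappa_m\ \ge\ \kappa\ \ge\ (3+\delta)\,\frac{L-m}{L-2m}\,b . \tag{2}$$

Learning requires many decisions to be shared by the same nodes. We therefore consider a known number $J$ of consecutive consensus instances, whose inputs may depend on earlier outputs.

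## III. Decentralized Total Variation Agreement

All nodes use the following parameters:

$$q=\Big\lceil\frac{24}{\delta}\Big\rceil,\qquad \chi=\frac{2\kappa}{3(L-m)},\qquad s=\frac4{qL},\qquad \beta=\chi-s,$$

$$\eta=\frac1{6q^2L^4},\qquad \Theta=\frac{2JL}{\eta},\qquad \nu=\frac1{qL^3},\qquad R=1+L\Theta\nu^{-2q},$$

$$T=1+\Big\lceil\frac{16\ln(L\Theta)}{\eta s}\Big\rceil,\qquad \theta=\frac1{qRT(3\Theta)^q}.$$

The first subroutine, **Filter**, has inputs $a_l\in[-1,1]$, a weight $\omega>0$ and a precision $\zeta\in(0,1]$. Put $\mu=\zeta/(3L)$ and $\alpha=(1+\omega L/\mu)^{-1}$. Let $\psi(z)=\max\{-1,\min\{1,z/\mu\}\}$, which is the derivative of the smoothed absolute value used in [1]. Starting from $x_l=a_l$, each node performs $\lceil\alpha^{-1}\ln(6/\zeta)\rceil$ updates

$$x_l\leftarrow x_l-\alpha\Big(x_l-a_l+\omega\sum_{j\in\mathcal N_l}\psi(x_l-\tilde x_{jl})\Big). \tag{3}$$

Here $\tilde x_{jl}$ is the value received from $j$, clipped to $[-1,1]$. Missing or malformed messages are read as $0$. Each update is rounded to a grid on $[-1,1]$ that contains $\pm1$ and has spacing at most $\alpha\zeta/3$.

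The second subroutine, **Spread**, takes one bit per node. It runs Filter with $\omega=1/(2L)$ and $\zeta=\omega s/2$. It returns $1$ at node $l$ if $x_l\ge\omega\beta$, and $0$ otherwise.

The third subroutine is **Alarm**. Node $l$ keeps a counter $N_l$, and one counter for each incident link. These counters start at zero and are *never reset*, even between instances. A call begins with $u_l=1$ at nodes that *raise* the alarm and $u_l=0$ elsewhere. It lasts $T$ rounds, in each of which node $l$ does the following.

1. If $N_l+u_l^q>\Theta$, it lowers $u_l$ to the largest multiple of $\theta$ for which $N_l+u_l^q\le\Theta$. We then say that $l$ is *throttled*.
2. It sends $u_l$ to its neighbors and adds $u_l^q$ to $N_l$.
3. It accepts a received value $\tilde u_{jl}$ if this is a nonnegative multiple of $\theta$ and adding $\tilde u_{jl}^q$ keeps the link's counter at most $\Theta$. In that case it makes the addition. Otherwise it sets $\tilde u_{jl}=0$.
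4. It applies the update below and rounds the result up to a multiple of $\theta$:

$$u_l\leftarrow u_l-\eta\Big(\beta u_l+\sum_{j:\,\tilde u_{jl}<u_l}u_l-\sum_{j:\,\tilde u_{jl}>u_l}\tilde u_{jl}\Big). \tag{4}$$

A node *hears* the call if it sends a value larger than $\nu^2$ during it. On a correct link, the receiver's counter equals the sender's counter, so every value is accepted.

---

**Algorithm 1: Decentralized Total Variation Agreement (one instance)**

Each node $l$ sets $a_l$ to its input bit. For phases $r=0,1,\dots,R$:

1. If $r\ge1$, run Alarm, raised by the nodes that first committed in phase $r-1$. Let $z_l=1$ if $l$ hears it and $z_l=0$ otherwise. Set $a_l\leftarrow a_l\cdot\mathrm{Spread}(\mathbf z)_l$.
2. Node $l$ *commits*, for the rest of the instance, if $\mathrm{Spread}(\mathbf 1-\mathbf a)_l=0$.
3. Set $\mathbf a\leftarrow\mathrm{Spread}(\mathbf a)$.

A node outputs $1$ if it has committed and $0$ otherwise.

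---

**Theorem 1 (Exact Consensus).** *Assume (2). In every execution of $J$ instances of Algorithm 1 with at most $b$ faulty links, there is one set $\mathcal C$ of at least $L-m$ nodes with the following property. In each instance, all nodes of $\mathcal C$ output the same bit, and this bit is the input of a node of $\mathcal C$. For fixed $\delta$, an instance takes $O(JL^{6q+11}\log(JL))$ rounds, messages have $O(\log(JL))$ bits, and local computation is polynomial in $J$ and $L$.*

*Proof.* Fix an execution and put $B=(2+8/q)b$. Condition (2) gives $\chi(L-2m)\ge(2+16/q)b$. Also, $\kappa\le L^2/4$. Hence

$$B+2sL\le\chi(L-2m),\qquad 0<\beta<\chi\le L/4 . \tag{5}$$

In particular, (4) preserves nonnegativity.

Call a link *internal* to a set $\mathcal A$ if it is correct and both its endpoints lie in $\mathcal A$. Let $E(\mathcal A)$ be the number of pairs consisting of a node of $\mathcal A$ and an incident link that is not internal to $\mathcal A$. Then $E(\mathcal A)\ge|\partial\mathcal A|$. The proof has five steps.

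*Step 1. The throttled nodes lie behind a small cut:* We show that some set $\mathcal Z$ contains every node that is ever throttled and satisfies

$$\beta|\mathcal Z|+E(\mathcal V\setminus\mathcal Z)\le B. \tag{6}$$

We follow the potential $\sum_l u_l^q$ through all calls of Alarm. In one round, let $u_l$ be the value sent, $d_l$ the increment in (4) before rounding, and $y_l=\max\{u_l,\max_j\tilde u_{jl}\}$. Then $|d_l|\le2\eta Ly_l$ and $(1+2\eta L)^q\le3$. Taylor's theorem gives

$$(u_l+d_l)^q\le u_l^q+qu_l^{q-1}d_l+6q^2\eta^2L^2y_l^q .$$

The counters bound the sum of $y_l^q$ over all nodes and rounds by $L^2\Theta$. The last terms therefore total at most $\eta\Theta$.

For $0\le u\le2\Theta$, the choice of $\theta$ gives

$$(u+\theta)^q-u^q\le 1/(RT). \tag{7}$$

There are $JRT$ alarm rounds, so rounding adds at most $JL$ in total. Each node raises at most one alarm per instance, so the initial potentials of all calls also total at most $JL$. These two contributions sum to at most $\eta\Theta$. Throttling only lowers the potential.

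For the first-order terms, use Young's inequality $q\,x\,y^{q-1}\le x^q+(q-1)y^q$. A correct link with $u_l>u_j$ contributes

$$-\eta q\,u_l(u_l^{q-1}-u_j^{q-1})\le-\eta(q-1)(u_l^q-u_j^q)$$

to $\sum_l qu_l^{q-1}d_l$. The end of a faulty link at node $l$ contributes at most $\eta(\tilde u_{jl}^q+(q-1)u_l^q)$. The decay term contributes $-\eta q\beta\sum_lu_l^q$.

Let $f_l$ be the number of faulty links at $l$, so that $\sum_lf_l\le2b$. From now on, $N_l$ denotes the final value of the counter. Sum over all rounds, use that each call ends with nonnegative potential, and divide by $\eta(q-1)$. With the triangle inequality on each correct link, this yields

$$\beta\sum_lN_l+\sum_{\{l,j\}\text{ correct}}|N_l-N_j|\le\sum_lf_lN_l+\frac{(2b+2)\Theta}{q-1}. \tag{8}$$

Put $\mathcal Z_t=\{l:N_l>t\}$. The quantity $E(\mathcal V\setminus\mathcal Z_t)$ equals the number of correct links in $\partial\mathcal Z_t$ plus $\sum_{l\notin\mathcal Z_t}f_l$. Since $0\le N_l\le\Theta$, (8) gives

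$$\begin{aligned}\int_0^\Theta\big(\beta|\mathcal Z_t|+E(\mathcal V\setminus\mathcal Z_t)\big)dt&=\beta\sum_lN_l+\sum_{\text{correct}}|N_l-N_j|+\sum_lf_l(\Theta-N_l)\\&\le2b\Theta\,\frac{q+1}{q-1}.\end{aligned}$$

Thus, for some $t\le(1-1/q)\Theta$, the integrand is at most $2bq(q+1)/(q-1)^2$. This is at most $B$ because $q\ge7$. By (7), every throttled node has $N_l>\Theta-1\ge t$. So $\mathcal Z=\mathcal Z_t$ has the required properties.

*Step 2. Construction of the core:* By (5), $B<\beta(L-m)$ and $B<\kappa$. Hence (6) gives $|\mathcal Z|<L-m$ and $|\partial\mathcal Z|<\kappa_m$, which forces $|\mathcal Z|\le m$.

Among the subsets of $\mathcal V\setminus\mathcal Z$ with at least $(L-m)/2$ nodes, let the *core* $\mathcal C$ minimize

$$\Phi(\mathcal A)=E(\mathcal A)-\chi(L-|\mathcal A|).$$

Then $\Phi(\mathcal C)\le\Phi(\mathcal V\setminus\mathcal Z)\le B$. Since $(L-m)/2>m$, the inequality $|\mathcal C|<L-m$ would imply

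$$\Phi(\mathcal C)\ge\kappa-\chi(L+m)/2=\chi(L-2m)>B .$$

Therefore $m':=L-|\mathcal C|\le m$. Writing $\bar e=E(\mathcal C)/|\mathcal C|$ and using (5), we obtain

$$E(\mathcal C)\le B+\chi m',\qquad \bar e\le\chi-2s. \tag{9}$$

Henceforth, "internal" refers to $\mathcal C$. Let $e_l$ be the number of non-internal links at $l\in\mathcal C$. For $\mathcal S\subseteq\mathcal C$, define

$$c(\mathcal S)=\#\{\text{internal links in }\partial\mathcal S\}-\sum_{l\in\mathcal S}e_l .$$

Then $E(\mathcal C\setminus\mathcal S)-E(\mathcal C)=c(\mathcal S)$, so minimality gives

$$c(\mathcal S)\ge\chi|\mathcal S|\qquad\text{whenever }|\mathcal S|\le|\mathcal C|/2. \tag{10}$$

For larger sets, $c(\mathcal S)\ge c(\mathcal C\setminus\mathcal S)-E(\mathcal C)\ge\chi|\mathcal C\setminus\mathcal S|-\bar e|\mathcal C|$. In both cases,

$$c(\mathcal S)\ge(\chi-\bar e)\min\{|\mathcal S|,|\mathcal C\setminus\mathcal S|\}-\bar e|\mathcal S|. \tag{11}$$

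The core is defined from the completed execution and is used only in the analysis. None of its nodes is ever throttled.

*Step 3. An alarm raised by a core node is heard by more than half of the core:* Consider such a call. Put $v_l=\sqrt{u_l}$ and $V=\sum_{l\in\mathcal C}v_l$, so that initially $V\ge1$. A superscript $+$ denotes the next round.

For $l\in\mathcal C$, let $\mathcal H_l$ be the set of its neighbors across internal links that have a larger value. Let $n_l$ be $e_l$ plus the number of such neighbors that have a smaller value. Whatever the other links deliver, (4) gives

$$u_l^+\ge U_l:=\big(1-\eta(\beta+n_l)\big)v_l^2+\eta\sum_{j\in\mathcal H_l}v_j^2\ \ge\ v_l^2/4 .$$

Define

$$p_l=\frac\eta2\Big(\sum_{j\in\mathcal H_l}(2v_j-v_l)-(\beta+n_l)v_l\Big),\qquad Q_l=\sum_{j\in\mathcal H_l}(v_j-v_l)^2 .$$

Expanding the square shows that $(v_l+p_l)^2=U_l-\eta Q_l+p_l^2$. Moreover, $|p_l|\le\eta\sum_{j\in\mathcal H_l}(v_j-v_l)+\eta Lv_l$, so $p_l^2\le2\eta^2LQ_l+2\eta^2L^2v_l^2$. Since $2\eta L\le1$ and $\sqrt{U_l}\ge v_l/2$,

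$$(v_l+p_l)^2\le U_l+2\eta^2L^2v_l^2\le\big(\sqrt{U_l}+2\eta^2L^2v_l\big)^2 .$$

Thus $v_l^+\ge v_l+p_l-2\eta^2L^2v_l$. An internal link with $v_j>v_l$ contributes $\frac\eta2\big((2v_j-v_l)-v_j\big)=\frac\eta2(v_j-v_l)$ to the sum of the $p_l$. Consequently,

$$V^+-V\ge\frac\eta2\Big(\sum_{\{l,j\}\text{ internal}}|v_l-v_j|-\sum_{l\in\mathcal C}e_lv_l-(\beta+4\eta L^2)V\Big). \tag{12}$$

Suppose that at most half of the core hears the call. In every round, (10) then applies to $\{l\in\mathcal C:v_l>t\}$ for each $t\ge\nu$. Integrating over these $t$ and using $E(\mathcal C)\le\chi L$ gives

$$\sum_{\text{internal}}|v_l-v_j|\ge\sum_{l\in\mathcal C}(e_l+\chi)(v_l-\nu)_+\ge\sum_{l\in\mathcal C}e_lv_l+\chi V-2\chi L\nu .$$

We have $\chi-\beta=s$, $4\eta L^2\le s/2$ and $2\chi L\nu\le s/8$. So (12) gives $V^+\ge(1+\eta s/8)V$ whenever $V\ge1$. The values sent in the last round therefore satisfy $V\ge L\Theta$. But every sent value has $u_l^q\le\Theta$, so $V\le L\Theta^{1/(2q)}<L\Theta$. This contradiction proves the claim.

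*Step 4. Behavior of Filter and Spread on the core:* We first show that the output of Filter satisfies, for any real $t$,

$$\sum_{l\in\mathcal S}(a_l-t)\le\omega\,c(\mathcal S)\ \text{ for all }\mathcal S\subseteq\mathcal C\quad\Longrightarrow\quad\max_{l\in\mathcal C}x_l\le t+\zeta. \tag{13}$$

The corresponding lower bound follows by changing signs.

By the choice of $\alpha$, the right side of (3) is nondecreasing in $x_l$, in $a_l$ and in each received value. It therefore stays in $[-1,1]$. Let $\mathcal T:\mathbb R^{\mathcal C}\to\mathbb R^{\mathcal C}$ be the unrounded update in which internal links deliver the neighbor's value and all other links deliver $1$. This map is continuous and order preserving, and it maps $[-1,1]^{\mathcal C}$ into itself. It thus has a fixed point $\mathbf x^*$ in that cube. Also, $\mathcal T(\mathbf x+z\mathbf 1)\le\mathcal T(\mathbf x)+(1-\alpha)z\mathbf 1$ for $z\ge0$. By induction, after $k$ rounded updates the actual core values satisfy

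$$x_l\le x_l^*+2(1-\alpha)^k+\zeta/3 .$$

The output is therefore at most $x_l^*+2\zeta/3$, and it remains to show that $\max_lx_l^*\le t+L\mu$.

Suppose not, and sort the values $x_l^*$ in decreasing order. Let $\mathcal S$ consist of the nodes before the first gap of size at least $\mu$, or let $\mathcal S=\mathcal C$ if there is no such gap. All values in $\mathcal S$ exceed $t$, and $\psi=1$ on every internal link leaving $\mathcal S$. Summing the fixed-point equations over $\mathcal S$ cancels the internal links within $\mathcal S$ and gives $\sum_{l\in\mathcal S}(a_l-x_l^*)\ge\omega c(\mathcal S)$. This contradicts the hypothesis of (13).

There are three consequences.

**(F)** *If the core inputs lie within $\sigma$ of their mean $\bar a$, and $\omega(\chi-\bar e)\ge\sigma$, then $|x_l-\bar a|\le\omega\bar e+\zeta$ on $\mathcal C$.* Indeed, $|\sum_{l\in\mathcal S}(a_l-\bar a)|\le\sigma\min\{|\mathcal S|,|\mathcal C\setminus\mathcal S|\}$. By (11), we may apply (13) with $t=\bar a+\omega\bar e$, and its lower version with $t=\bar a-\omega\bar e$.

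**(S0)** *If all core bits are $0$, Spread returns $0$ on $\mathcal C$.* By (F) with $\sigma=0$ and by (9), $x_l\le\omega(\chi-2s)+\omega s/2<\omega\beta$.

**(S1)** *If at least half of the core bits are $1$, Spread returns $1$ on $\mathcal C$.* Split any $\mathcal S\subseteq\mathcal C$ into $\mathcal S_0$ and $\mathcal S_1$ according to the bits. Adding a node to a set lowers $c$ by at most $L$, so (10) gives $c(\mathcal S)\ge\chi|\mathcal S_0|-L|\mathcal S_1|$. Since $1-\omega\chi\ge\omega L$, it follows that $\sum_{l\in\mathcal S}(\omega\chi-a_l)\le\omega c(\mathcal S)$. The lower version of (13) now gives $x_l\ge\omega\chi-\omega s/2>\omega\beta$.

*Step 5. Agreement and validity:* Fix an instance. If all core nodes enter line 2 of Algorithm 1 with $a_l=1$, they all commit by (S0). If they all enter it with $a_l=0$, then (S1) prevents new commitments in the core, and (S0) keeps its bits at $0$ in all later phases. Applied to phase $0$, these observations show that a unanimous core outputs its input.

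Hearing a call adds more than $\nu^{2q}$ to a node's counter. Hence at most $L\Theta\nu^{-2q}=R-1$ calls are heard by anyone, and no node hears the call of some phase $r^*\in\{1,\dots,R\}$. By (S0), all core nodes enter line 2 of that phase with $a_l=0$. So no core node commits for the first time in a phase $r\ge r^*$.

If no core node ever commits, the core outputs $0$. Otherwise, some core node first commits in a phase $r<r^*\le R$. By (S1), fewer than half of the core nodes had $a_l=0$ at that moment. Line 3 therefore sets $a_l=1$ throughout the core. In phase $r+1$, this node raises the alarm. By Step 3 and (S1), line 1 leaves all core bits at $1$, so the whole core commits. This proves agreement, and validity follows from the unanimous case.

Finally, for fixed $\delta$ we have $R=O(JL^{6q+6})$ and $T=O(L^5\log(JL))$, while Spread takes $O(L^3\log L)$ rounds. All messages and counters lie on grids with polynomially many points. The complexity bounds follow. ∎

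Applying (10) to a single node shows that every core node has a correct link. A Byzantine node therefore never belongs to $\mathcal C$, and the agreed bit is the input of an honest node.

## IV. Sharpness and Regression Results

This section compares Theorem 1 with the limits on all algorithms and then applies it to the regression problem of [1]. The comparison uses the classical covering argument [17], adapted to allow exceptional nodes.

**Proposition 1.** *Suppose some cut with more than $2m$ nodes on each side has at most $2b$ links. Then no deterministic algorithm solves $(b,m)$-consensus, even with identifiers, known topology and unlimited computation.*

*Proof.* Let the sides be $\mathcal A$ and $\mathcal A'$. Split the cut into sets $\mathcal F_1,\mathcal F_2$ of at most $b$ links each. For $i\in\{0,1\}$, take copies $\mathcal A_i$ and $\mathcal A'_i$ in which all inputs equal $i$. Join $\mathcal A_i$ to $\mathcal A'_i$ by copies of $\mathcal F_1$, and to $\mathcal A'_{1-i}$ by copies of $\mathcal F_2$. Let each node run the program of the node it copies.

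The pair $(\mathcal A_i,\mathcal A'_i)$ sees an execution on $\mathcal G$ in which $\mathcal F_2$ is faulty, so all but at most $m$ of its nodes output $i$. The pair $(\mathcal A_0,\mathcal A'_1)$ sees an execution in which $\mathcal F_1$ is faulty. In that execution, each bit is output by more than $m$ nodes, a contradiction. ∎

Suppose that $m<L/6$ and that some deterministic algorithm solves $(b,m)$-consensus on $\mathcal G$. Then $\kappa_{2m}>2b$. By Theorem 1, Algorithm 1 solves $(b',2m)$-consensus on $\mathcal G$ in polynomial time whenever

$$1\le b'\le\frac2{3+\delta}\cdot\frac{L-4m}{L-2m}\,b .$$

Two examples use $\delta=1$ and $m\le L/4$, for which $\kappa=6b$ satisfies the second inequality of (2).

- *Square grids.* Every set of at most $L/2$ nodes satisfies $|\partial\mathcal S|\ge\min\{2\sqrt{|\mathcal S|},\sqrt L\}$ [18]. Hence any $b\le\sqrt L/6$ faulty links can be tolerated with $m=9b^2$. Proposition 1, applied to a $b\times b$ corner, shows that $m\ge b^2/2$ is necessary.
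- *Graphs with edge expansion $h$*, meaning $|\partial\mathcal S|\ge h|\mathcal S|$ for $|\mathcal S|\le L/2$. Here $m=\lceil6b/h\rceil$ suffices. On bounded-degree expanders this allows linearly many Byzantine nodes, beyond the $L/\log L$ limit conjectured in [11].

We now turn to regression. Node $l$ holds $M$ samples $(\bar{\mathbf x}^{(l)}_i,y^{(l)}_i)$. Each $\bar{\mathbf x}^{(l)}_i\in\mathbb R^{P+1}$ includes the intercept and has entries in $[-1,1]$. With the check loss $\rho_\tau(z)=\frac12(|z|+(2\tau-1)z)$, $\tau\in(0,1)$, the pooled objective is

$$F(\mathbf w)=\frac1{LM}\sum_{l,i}\rho_\tau\big(y^{(l)}_i-\mathbf w^{\mathrm T}\bar{\mathbf x}^{(l)}_i\big)+P_{\lambda,\gamma}(\mathbf w).$$

The MCP or SCAD penalty $P_{\lambda,\gamma}$ is nonnegative and $\lambda$-Lipschitz in each coordinate. It is $\rho$-weakly convex, with $\rho=1/\gamma$ for MCP and $\rho=1/(\gamma-1)$ for SCAD.

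Let $\mathbf g_l(\mathbf w)\in[-1,1]^{P+1}$ be a chosen subgradient of the average loss at node $l$. Suppose that the nodes know $b$ and a number $\sigma\in(0,2]$ with $\|\mathbf g_l(\mathbf w)-\mathbf g_j(\mathbf w)\|_\infty\le\sigma$ for all $l,j,\mathbf w$. The choice $\sigma=2$ is always valid.

Starting from $\mathbf w^{(0)}=\mathbf 0$, the nodes perform $K$ iterations with a step size $0<\xi<1/\rho$:

1. For each coordinate, apply Filter to the local subgradients, with $\omega=2\sigma/\chi$ and $\zeta=\sigma b/(2\kappa)$.
2. Bisect $[-1,1]$ a total of $I=\lceil\log_2(2/\zeta)\rceil$ times. At each bisection, run Algorithm 1 on the bits "$x_l$ is at least the midpoint", and keep the upper half exactly when the output is $1$. The final midpoint is that coordinate of $\hat{\mathbf g}$.
3. Set $\mathbf w^{(k+1)}=\arg\min_{\mathbf v}\{P_{\lambda,\gamma}(\mathbf v)+\frac1{2\xi}\|\mathbf v-\mathbf w^{(k)}+\xi\hat{\mathbf g}\|_2^2\}$.

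This uses $J=K(P+1)I$ instances, which we run with $\delta=1$. Following Davis and Drusvyatskiy [19], we measure stationarity by

$$\mathbf G(\mathbf w)=2\rho(\mathbf w-\hat{\mathbf w})\in\partial F(\hat{\mathbf w}),\qquad\hat{\mathbf w}=\arg\min_{\mathbf v}\{F(\mathbf v)+\rho\|\mathbf v-\mathbf w\|_2^2\}.$$

**Theorem 2 (Common Sparse Estimate).** *In this setting, let $\kappa_m\ge\kappa\ge10b$ and $m\le L/10$. In every execution there is an $m'\le m$ such that $L-m'$ nodes hold identical iterates throughout, and hence identical active sets. With $\varepsilon=8b/\kappa+4m'/L$, these iterates satisfy*

$$\frac1K\sum_{k=0}^{K-1}\|\mathbf G(\mathbf w^{(k)})\|_2^2\le\frac{4F(\mathbf 0)}{\xi K}+4(P+1)\big(\xi\rho(1+\lambda)^2+\varepsilon^2\sigma^2\big). \tag{14}$$

*Proof. Step 1. Common and accurate subgradients:* Condition (2) holds with $\delta=1$. Let $\mathcal C$ be the core and $m'=L-|\mathcal C|$. By Theorem 1, its nodes make the same bisection decisions, so their iterates coincide. Since $B=7b/3$, (9) gives

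$$\frac{\bar e}\chi\le\frac{7b}{2\kappa}+\frac{m'}{L-m}<\frac12 ,$$

so (F) applies to each coordinate.

Every bisection decision is the input of a core node. Hence the lower endpoint never exceeds $\max_{\mathcal C}x_l$, and the upper endpoint is never below $\min_{\mathcal C}x_l$. The final midpoint is therefore within $\omega\bar e+2\zeta$ of the core mean. That mean is within $\sigma m'/L$ of the corresponding coordinate of $\mathbf g=\frac1L\sum_{l\in\mathcal V}\mathbf g_l(\mathbf w^{(k)})$. Adding these bounds gives $\|\hat{\mathbf g}-\mathbf g\|_\infty\le\varepsilon\sigma$.

*Step 2. Stationarity:* We follow the envelope argument of [19], including the bias. All norms are Euclidean. Write $\mathbf w,\mathbf w^+$ for consecutive iterates, and put

$$d=\|\mathbf w-\hat{\mathbf w}\|,\qquad D=\sqrt{P+1}\,\varepsilon\sigma,\qquad A=\sqrt{P+1}\,(1+\lambda).$$

We have $\mathbf w^+=\mathbf w-\xi(\hat{\mathbf g}+\mathbf r)$ for some $\mathbf r\in\partial P_{\lambda,\gamma}(\mathbf w^+)$. Thus

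$$\|\mathbf w^+-\hat{\mathbf w}\|^2=d^2-\|\mathbf w^+-\mathbf w\|^2+2\xi(\hat{\mathbf g}+\mathbf r)^{\mathrm T}(\hat{\mathbf w}-\mathbf w^+).$$

By convexity of the loss and the stated properties of the penalty, the last inner product is at most

$$F(\hat{\mathbf w})-F(\mathbf w)+Dd+A\|\mathbf w^+-\mathbf w\|+\tfrac\rho2\|\mathbf w^+-\hat{\mathbf w}\|^2 .$$

The problem defining $\hat{\mathbf w}$ is $\rho$-strongly convex, so $F(\hat{\mathbf w})-F(\mathbf w)\le-\frac32\rho d^2$. Completing squares yields

$$(1-\xi\rho)\|\mathbf w^+-\hat{\mathbf w}\|^2\le(1-2\xi\rho)d^2+\xi D^2/\rho+\xi^2A^2 .$$

Let $H(\mathbf w)=F(\hat{\mathbf w})+\rho d^2$ be the value of that problem. Then

$$H(\mathbf w^+)\le F(\hat{\mathbf w})+\rho\|\mathbf w^+-\hat{\mathbf w}\|^2\le H(\mathbf w)-\frac{\xi}{1-\xi\rho}\big(\rho^2d^2-D^2-\xi\rho A^2\big).$$

Summing over the iterations and using $0\le H\le F$ proves (14). ∎

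For a graph with edge expansion $h$ and $b\le hL/100$, take $m=\lfloor L/10\rfloor$ and $\kappa=\lceil hL/10\rceil$. Then $\chi\le h/10$, and (9) gives $hm'\le7b/3+\chi m'$. Hence $m'\le3b/h$ and $\varepsilon\le92b/(hL)$. On a square grid, this is $\varepsilon\le46b/\sqrt L$.

## V. Conclusion

Under the cut condition (2), a synchronous network reaches exact consensus on all but $m$ nodes in deterministic polynomial time, despite $b$ Byzantine links. No expansion, identifiers or knowledge of the topology are needed. With a larger constant in the cut condition, $m\le L/10$ and bounded predictors, the same nodes can share every iterate of a sparse quantile regression method.

The result is theoretical: the degree of the polynomial is large, and no simulations are reported. It remains open whether the round count can be made practical, and whether the constant $3$ in (2) can be lowered to the constant $2$ of Proposition 1.
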